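\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Exact, Convex and Asymptotically Efficient\\ Confidence Sets for Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution-free tests such as sign-perturbed sums (SPS) give confidence sets of exact level from finitely many samples. For dynamical systems these sets can be disconnected, already for a first order output error model. This paper shows that exactness does not force this defect. For any smoothly parametrized predictor on a compact convex parameter set, we construct a randomized confidence set that is convex for every dataset. Its level is exact at every sample count, under conditionally symmetric noise and arbitrary unknown feedback. Under identifiability, moment and averaging conditions, the whole set is asymptotically equal to the prediction error ellipsoid. For independent, identically distributed noise, a second version attains the Cram\'er--Rao ellipsoid of the unknown noise density. The results cover output error, ARMAX and Box--Jenkins models in open and closed loop. We also show that no tie-free choice of the performance measure makes sign-perturbation sets always convex.
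\end{abstract}

\section{Introduction}

An identified model should come with a description of its uncertainty. The customary description is the ellipsoid of asymptotic prediction error theory \cite{Ljung}. It is small and convex, but its confidence level is only approximate, and the approximation can be poor \cite{Garatti}. Exact regions for nonlinear regression with Gaussian noise are classical \cite{Hartley}. In system identification, the LSCR \cite{LSCR} and SPS \cite{SPSgen,SPS} methods give finite sample guarantees without a known noise distribution.

For linear regression the SPS sets are star convex \cite{SPS}, and their asymptotic shape is known \cite{Weyer}. Kolumb\'an, Vajk and Schoukens \cite{KVS} placed SPS in the family of perturbed datasets methods and showed that this good structure is lost for dynamical systems. In their output error example a second component appears far from the true parameter, so a user who has found one component cannot tell whether the whole set has been found. They suggested studying other performance measures.

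Later work has not restored the structure. For open loop ARX systems, the SPS set is strongly consistent and asymptotically contained in a slightly inflated classical ellipsoid \cite{ARX}. Feedback can be handled when suitable instruments are available \cite{IV}. For separable nonlinear models, refitting on each perturbed dataset avoids the automatic acceptance of stationary points while keeping the level exact \cite{GFG}. None of these results guarantees a connected set at a finite sample count.

The question is therefore whether exact level, simple geometry and small size can be had together for a general dynamical model. Size is essential here, since returning either the whole parameter set or the empty set at random is exact and convex. We give a positive answer.

There are two contributions. The first is a family of tests whose confidence sets are exact and convex for every smooth predictor, without any knowledge of the controller (Theorem~\ref{thm:exact}). The second and main one is a member of this family that loses nothing asymptotically. Its set approaches the prediction error ellipsoid (Theorem~\ref{thm:pem}). With an estimated score, it approaches the ellipsoid that maximum likelihood would give if the noise density were known (Theorem~\ref{thm:cr}). To our knowledge, no earlier method combines these properties even for the model of \cite{KVS}.

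The construction draws on testing by betting \cite{WSR,STaR}. Martingales with odd increments are a known tool under conditional symmetry \cite{RRLK}, and thresholding an acceptance probability is the standard way to form a randomized confidence set \cite{GM}. Choosing bets so as to track a Gaussian test is the design principle of Martinez-Taboada and Ramdas \cite{GE}. They obtain efficient intervals for a bounded mean and, in \cite{GE2}, efficient ellipsoids for a mean vector under a known tail bound. Those sets have at least the nominal level, and their geometry rests on residuals that are linear in the parameter. Our estimate of the score follows \cite{Beran,Cox}. The new elements are a predictable rule that enforces convexity, an estimating function whose mean is linear on the whole parameter set, and a proof that this rule eventually discards no data.

Section~\ref{sec:method} describes the family and its building blocks. Section~\ref{sec:asym} determines the asymptotic shape of the sets. Section~\ref{sec:lin} treats linear dynamical systems and gives the negative result for perturbed datasets. Section~\ref{sec:conc} concludes.

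\section{Guarded Acceptance Functions}\label{sec:method}

Let $\Theta\subset\R^d$ be compact and convex with non-empty interior. The data satisfy
\[
Y_j=f_j(\theta^*)+N_j,\qquad j=1,\dots,n,\qquad \theta^*\in\Theta .
\]
The predictor $f_j(\theta)$ is a known function of $\theta$ and of the inputs and outputs recorded before $Y_j$. It is of class $C^4$ in $\theta$ on a neighbourhood of $\Theta$. The residuals are $N_j(\theta)=Y_j-f_j(\theta)$. Let $(\mathcal F_j)$ be a filtration such that $\mathcal F_{j-1}$ contains everything recorded before $Y_j$, and $Y_j$ is $\mathcal F_j$-measurable.

\begin{assum}[Conditional symmetry]\label{as:sym}
The conditional law of $N_j$ given $\mathcal F_{j-1}$ is symmetric about zero.
\end{assum}

Both the input and the noise magnitude may depend on the past in an unknown way. Fix a level $1-\alpha\in(0,1)$. The first $n_0=\lceil\sqrt n\,\rceil$ samples serve as a pilot, and $T=n-n_0$ samples remain.

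\begin{defn}[Admissible function]
A continuous function $p:\Theta\to(0,1]$ is admissible if $p^{-n}$ is convex.
\end{defn}

The random setup is $\Gamma=(u,U)$, with $u$ uniform on the unit sphere of $\R^d$ and $U$ uniform on $(0,1)$. They are independent of each other and of the filtration. A method of the family has four steps.
\begin{enumerate}
\item[i.] Use $u$ to choose an admissible $p_0$ with $\E p_0(\theta)=1-\alpha$ for all $\theta$.
\item[ii.] At step $t=1,\dots,T$, put $j=n_0+t$. Using only the past, choose a function $b_t^y(\theta)$ that is continuous in $(\theta,y)$ and is, for each $\theta$, an odd function of $y-f_j(\theta)$. Form the candidates
\[
p_t^y=p_{t-1}(1+b_t^y),\qquad y\in\R .
\]
\item[iii.] (Guard.) If $p_t^y$ is admissible for \emph{every} $y\in\R$, put $p_t=p_t^{Y_j}$. Otherwise skip the sample and put $p_t=p_{t-1}$.
\item[iv.] Return $\mathcal C_n=\{\theta\in\Theta:\ p_T(\theta)\ge U\}$.
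\end{enumerate}

\begin{thm}\label{thm:exact}
For every dataset and setup, $\mathcal C_n$ is compact and convex, possibly empty. Under Assumption~\ref{as:sym}, $\Prob(\theta^*\in\mathcal C_n)=1-\alpha$ for every $n$.
\end{thm}

\begin{proof}
Every $p_t$ is admissible, and $\mathcal C_n=\{p_T^{-n}\le U^{-n}\}$ is a sublevel set of a continuous convex function.

The decision of the guard does not involve $Y_j$. By continuity it can be expressed through countably many values of $\theta$ and $y$, so it is measurable with respect to $\sigma(u)\vee\mathcal F_{j-1}$. Given this sigma-algebra, $p_t(\theta^*)-p_{t-1}(\theta^*)$ is an odd function of $N_j$ bounded by one, and so has mean zero. Hence $\Prob(\theta^*\in\mathcal C_n)=\E p_T(\theta^*)=\E p_0(\theta^*)=1-\alpha$.
\end{proof}

\subsection{Building blocks of the efficient method}\label{sec:blocks}

The difficulty is to make $p_T$ informative without triggering the guard. For $n\le2$ there are no updates. For $n\ge3$, put $k=\lceil\sqrt{\log n}\,\rceil$.

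\emph{i. The initial function.} Arbitrarily small perturbations can make a constant function inadmissible. We therefore start from
\begin{equation}\label{eq:seed}
p_0(\theta)=(1-\alpha)\Big[1+n^{-1/2}u^\top\theta+n^{-3/4}\big((u^\top\theta)^2-|\theta|^2/d\big)\Big].
\end{equation}
Its mean is $1-\alpha$, because $\E u=0$ and $\E uu^\top=I/d$. We show below that it is admissible for all $u$ when $n$ is large. For the finitely many $n$ at which this fails, take $p_0=1-\alpha$.

\emph{ii. The score.} Let $\bar\theta$ minimize $\sum_{j\le n_0}N_j(\theta)^2$ over $\Theta$, and let $\av$ denote the average over $j\le n_0$. Minimizers are always chosen measurably. The \emph{least squares score} is $\bar\chi(x,\Delta)=x$.

For the \emph{adaptive score}, let $\omega_i=i/k$ and $r(x)=(\sin\omega_ix)_{i=1}^{k^2}$. With $\sinc z=(\sin z)/z$, put
\begin{gather}
\bar\beta=\av r'(N_j(\bar\theta)),\qquad
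\bar c=\big(\av rr^\top(N_j(\bar\theta))+I/k\big)^{-1}\bar\beta,\notag\\
\bar\chi(x,\Delta)=\sum_i\bar c_i\big[\sin\omega_ix+\bar\beta_i(1-\sinc\omega_i\Delta)\,x\big].\label{eq:score}
\end{gather}
Both scores are odd in $x$. The second term in \eqref{eq:score} makes the mean of the score at a residual shifted by $\Delta$ linear in $\Delta$; see \eqref{eq:linear}.

\emph{iii. The estimating function.} Define
\[
\varphi_j(\theta,\theta')=\int_0^1\nabla f_j\big(\theta'+\eta(\theta-\theta')\big)\,d\eta ,
\]
so that $f_j(\theta)-f_j(\theta')=\varphi_j(\theta,\theta')^\top(\theta-\theta')$. From the pilot compute
\begin{gather*}
\bar G(\theta)=\av\varphi_j\varphi_j^\top(\theta,\bar\theta),\qquad
\bar\Sigma=\av\big[\varphi_j\varphi_j^\top(\bar\theta,\bar\theta)\,\bar\chi(N_j(\bar\theta),0)^2\big],\\
\bar H(\theta)=\bar G(\theta)+|\theta-\bar\theta|^2I-(\theta-\bar\theta)(\theta-\bar\theta)^\top .
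\end{gather*}
The term added to $\bar G$ annihilates $\theta-\bar\theta$. It allows us to invert the action of $\bar G$ on this vector even where $\bar G$ is singular, and this removes the spurious zeros of the prediction error gradient.

Fix a smooth odd function $s$ with $s(x)=x$ on $[-1,1]$ that is constant on $[2,\infty)$. Let $\sat(x)=n^{1/20}s(n^{-1/20}x)$. With $j=n_0+t$, put
\begin{equation}\label{eq:xi}
\xi_t^y(\theta)=\bar\Sigma^{-1/2}\,\bar G(\bar\theta)\,\bar H(\theta)^{-1}\varphi_j(\theta,\bar\theta)\;
\bar\chi\big(\sat(y-f_j(\theta)),\,f_j(\bar\theta)-f_j(\theta)\big).
\end{equation}
If $\bar\Sigma$ or some $\bar H(\theta)$ is singular, put $\xi_t^y\equiv0$ instead. A missing superscript means $y=Y_j$. Let
\[
S_t(\theta)=T^{-1/2}\sum_{i\le t}\xi_i(\theta),
\]
where the sum includes skipped samples.

\emph{iv. The update.} With $Z$ standard Gaussian in $\R^d$, define for $v\in[0,1]$
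\[
g(q)=\frac1{1+\big((1+q)/a\big)^k},\qquad F(v,x)=\E\, g\big(|x+\sqrt vZ|^2\big),\qquad L=\log F .
\]
Here $a>0$ is the unique number for which $F(1,0)=1-\alpha$. With $v_t=1-t/T$, the update is
\begin{equation}\label{eq:update}
b_t^y(\theta)=T^{-1/2}\,\nabla_xL\big(v_{t-1},S_{t-1}(\theta)\big)^\top\xi_t^y(\theta).
\end{equation}
It has the form required in step ii, so Theorem~\ref{thm:exact} applies with either score.

\subsection{General considerations}

\emph{Finding the whole set.} The function $p_T^{-n}$ is differentiable and convex. Its gradient at any rejected parameter therefore gives a linear inequality that is satisfied on all of $\mathcal C_n$ and violated at that parameter. No component can be overlooked.

\emph{Implementing the guard.} Theorem~\ref{thm:exact} holds for any predictable guard that uses a sample only if all candidates are admissible. The asymptotic results need only that the sample is used whenever the margins \eqref{eq:margin} hold. A conservative numerical check is thus sufficient. Because of the saturation, only a bounded interval of values $y$ has to be examined.

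\emph{Randomization.} Zero noise satisfies Assumption~\ref{as:sym}. On noise-free data, every exact method must therefore reject the perfectly fitting $\theta^*$ with probability $\alpha$. So randomization cannot be avoided, and inclusion of the prediction error estimate cannot be demanded for every dataset.

\emph{Exchangeable noise.} Suppose that the $f_j$ are deterministic and the noise is exchangeable. The differences $N_{2j}-N_{2j-1}$ are then jointly invariant under sign changes. Theorem~\ref{thm:exact} applies to the differenced data, with no symmetry assumption on $N_j$.

\section{Recovering the Asymptotic Ellipsoids}\label{sec:asym}

We write $h=\theta-\theta^*$ and $\varphi_j(\theta)=\varphi_j(\theta,\theta^*)$, and use $\|\cdot\|$ for the $C^2(\Theta)$ norm. Let $\mu$ be the $1-\alpha$ quantile of the chi-square law with $d$ degrees of freedom.

\subsection{Regularity conditions}

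\begin{assum}[Regular and informative experiment]\label{as:reg}
The point $\theta^*$ is interior to $\Theta$. There are a deterministic $C^2$ matrix function $G$ and a deterministic matrix $\Sigma$ with the following properties.
\begin{enumerate}
\item[a)] $\sup_j\E\big(|N_j|^m+\|f_j\|_{C^4(\Theta)}^m\big)<\infty$ for every $m\ge2$.
\item[b)] For $\zeta_j=\varphi_j\varphi_j^\top-G$ and for $\zeta_j=\varphi_j\varphi_j^\top(\theta^*)N_j^2-\Sigma$, we have $\E\|\sum_{j\in J}\zeta_j\|^m\le C_m|J|^{m/2}$ for every $m\ge2$ and every interval $J$ of indices.
\item[c)] The matrices $\Sigma$ and $R=G(\theta^*)$ are positive definite, and $h^\top G(\theta)h>0$ for $\theta\ne\theta^*$.
\end{enumerate}
\end{assum}

The number $h^\top G(\theta)h$ is the long-run mean square of $f_j(\theta)-f_j(\theta^*)$, so c) is the usual identifiability condition. The cost function may have any number of local minima. Conditions a) and b) are verified for linear systems in Section~\ref{sec:lin}.

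\subsection{Structure of confidence sets}

\begin{thm}\label{thm:pem}
Let Assumptions~\ref{as:sym} and~\ref{as:reg} hold, and use the least squares score. Let $\hat\theta_n$ minimize $\sum_{j\le n}N_j(\theta)^2$ over $\Theta$, and put
\[
P=R^{-1}\Sigma R^{-1},\qquad W_n(\theta)=n(\theta-\hat\theta_n)^\top P^{-1}(\theta-\hat\theta_n),\quad \theta\in\R^d .
\]
\begin{enumerate}
\item[a)] For every $m$, with probability $1-O(n^{-m})$ no sample is skipped and
\[
\sup_{\theta\in\Theta}\left|\frac{p_T(\theta)}{g(W_n(\theta))}-1\right|\le n^{-1/5}.
\]
\item[b)] Use the same $\Gamma$ for all $n$. Then almost surely, for every $\varepsilon\in(0,\mu)$ and all large $n$,
\[
\{W_n\le\mu-\varepsilon\}\subset\mathcal C_n\subset\{W_n\le\mu+\varepsilon\}.
\]
\item[c)] $\E\vol(\mathcal C_n)/\vol\{W_n\le\mu\}\to1$.
\end{enumerate}
\end{thm}

For noise of constant conditional variance $\sigma^2$ we have $P=\sigma^2R^{-1}$, and $\{W_n\le\mu\}$ is the textbook ellipsoid.

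\begin{thm}\label{thm:cr}
Let Assumptions~\ref{as:sym} and~\ref{as:reg} hold, and use the adaptive score. Suppose that each $N_j$ is independent of $\mathcal F_{j-1}$ and has the same unknown, absolutely continuous density $\nu$. Let $\rho_*=-\nu'/\nu$, and suppose $\mathcal I=\E\rho_*(N_1)^2<\infty$. Then a)--c) of Theorem~\ref{thm:pem} hold with $P$ replaced by deterministic matrices $P_n\to(\mathcal IR)^{-1}$, and with $\hat\theta_n$ replaced by points $\tilde\theta_n$ satisfying
\begin{equation}\label{eq:eff}
\sqrt n(\tilde\theta_n-\theta^*)=(\mathcal IR)^{-1}n^{-1/2}\sum_{j\le n}\varphi_j(\theta^*)\rho_*(N_j)+o_{\Prob}(1).
\end{equation}
\end{thm}

The matrix $(n\mathcal IR)^{-1}$ is the asymptotic Cram\'er--Rao bound for known $\nu$, and \eqref{eq:eff} is the expansion of an efficient estimator.

The two theorems share one proof, which needs three lemmas. An event is called \emph{overwhelming} if its probability is $1-O(n^{-m})$ for every $m$. We write $X\prec X'$, or $X=O_\prec(X')$, if for each $\varepsilon>0$ it is overwhelming that $|X|\le n^\varepsilon X'$ holds simultaneously for all values of the time indices and of $\theta$, $y$ and $u$. The letters $C$ and $c_0$ denote positive constants, $n$ is large, and $\br x=(1+|x|^2)^{1/2}$.

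Since $L$ is radial in $x$, we can write $L(v,x)=\ell(v,q)$ with $q=|x|^2$.

\begin{lem}\label{lem:profile}
We have $a\to1+\mu$. There is a deterministic $K=n^{o(1)}$ such that, for all $v\in[0,1]$ and all $x$,
\begin{gather*}
L\le-1/K,\qquad |\partial_v^i\nabla_x^jL|\le K\br x^{-j}\quad(1\le i+j\le5),\\
\frac1{K(1+q)}\le-\ell_q\le\frac K{1+q},\qquad|\ell_{qq}|\le\frac K{(1+q)^2}.
\end{gather*}
\end{lem}

\begin{proof}
The number $F(1,0)$ increases with $a$. For fixed $a$ it tends to $\Prob(1+|Z|^2<a)$ as $k\to\infty$. Thus $a\to1+\mu$, and eventually $1\le a\le C$. It follows that
\[
\tfrac12(1+q)^{-k}\le g\le C^k(1+q)^{-k},\qquad 1-g\ge\frac1{1+C^k},\qquad g'=-\frac{k\,g(1-g)}{1+q}.
\]
The middle inequality gives $L\le-1/K$. Induction on the last identity gives $|g^{(j)}|\le C_jk^j(1+q)^{-j}g$.

Write $F(v,x)=\Phi(v,q)$. We use the standard identity
\begin{equation}\label{eq:raise}
\partial_q^j\Phi(v,q)=\E\,g^{(j)}\big(|x+\sqrt vZ|^2\big),
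\end{equation}
in which $x$ and $Z$ now lie in $\R^{d+2j}$ and $|x|^2=q$. To verify it for $v>0$, represent $|x+\sqrt vZ|^2/v$ as a chi-square variable with $d+2M$ degrees of freedom, where $M$ is Poisson with mean $q/(2v)$. Differentiate the Poisson weights, and use $\E g(z+X)-g(z)=2v\,\E g'(z+X)$ for an exponential $X$ of mean $2v$. This proves the case $j=1$, and iteration proves the rest.

The ratio $\br{x+\sqrt vZ}^2/\br x^2$ lies between $(2\br Z^2)^{-1}$ and $2\br Z^2$. For $j\le10$, the moments of $2\br Z^2$ of orders $\pm(k+j)$ lie between $(Ck)^{-k-j}$ and $(Ck)^{k+j}=n^{o(1)}$. Hence \eqref{eq:raise} gives
\[
|\partial_q^j\Phi|\le n^{o(1)}(1+q)^{-k-j}\quad(j\le10),\qquad
(-1)^j\partial_q^j\Phi\ge n^{-o(1)}(1+q)^{-k-j}\quad(j=0,1).
\]
These imply the bounds on $\ell_q$ and $\ell_{qq}$, and also $|\nabla_x^jF|/F\le n^{o(1)}\br x^{-j}$ for $j\le10$. The remaining bounds follow from $\partial_vF=\frac12\tr\nabla_x^2F$ and the chain rule.
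\end{proof}

We next introduce the population versions of the pilot quantities. Let $H(\theta)=G(\theta)+|h|^2I-hh^\top$. For $h\ne0$, the matrix $|h|^2I-hh^\top$ is positive semidefinite with kernel spanned by $h$. By Assumption~\ref{as:reg}c) and compactness,
\begin{equation}\label{eq:H}
H(\theta)\ge c_0I,\qquad H(\theta)^{-1}G(\theta)h=h\qquad\text{on }\Theta .
\end{equation}

For the least squares score put $\chi(x,\Delta)=x$, $\iota=1$ and $\Sigma_n=\Sigma$. For the adaptive score, define $\chi$ by \eqref{eq:score} with
\[
\beta=\E r'(N_1),\qquad c=\big(\E rr^\top(N_1)+I/k\big)^{-1}\beta
\]
in place of $\bar\beta$ and $\bar c$. In that case put $\rho=c^\top r$, $\iota=c^\top\beta$, $\tau^2=\E\rho(N_1)^2$ and $\Sigma_n=\tau^2R$. Symmetry gives $\E\sin\omega_i(N_1+\Delta)=\beta_i\Delta\sinc\omega_i\Delta$. So for both scores and every predictable $\Delta$,
\begin{equation}\label{eq:linear}
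\E\big[\chi(N_j+\Delta,\Delta)\mid\mathcal F_{j-1}\big]=\iota\Delta .
\end{equation}
With $\Delta_j(\theta)=f_j(\theta^*)-f_j(\theta)=-\varphi_j(\theta)^\top h$, define
\[
\xi_j^*=\Sigma_n^{-1/2}RH^{-1}\varphi_j\,\chi(N_j+\Delta_j,\Delta_j),\qquad
A=\iota\Sigma_n^{-1/2}R,\qquad
\tilde\theta_n=\theta^*+\frac{A^{-1}}n\sum_{j\le n}\xi_j^*(\theta^*).
\]
Finally let $\kappa_t=t/\sqrt T$.

\begin{lem}\label{lem:sums}
In the setting of Theorem~\ref{thm:pem}, $A^\top A=P^{-1}$ and $\hat\theta_n-\tilde\theta_n\prec1/n$. In that of Theorem~\ref{thm:cr}, $A^\top A\to\mathcal IR$ and \eqref{eq:eff} holds. In both settings,
\begin{gather}
\|\xi_t\|\prec1,\qquad\|\xi_t^y\|\prec n^{1/20},\label{eq:s1}\\
\|S_t+\kappa_tAh\|\prec\kappa_t\,(t^{-1/2}+n^{-1/4}),\label{eq:s2}\\
\sum_{t\in J}\big(\xi_t\xi_t^\top(\theta^*)-I\big)\prec n^{1/4}\quad\text{for intervals $J$ with }|J|\le n_0,\label{eq:s3}\\
S_t(\theta^*)\prec1,\qquad S_T(\theta^*)-\sqrt nA(\tilde\theta_n-\theta^*)\prec n^{-1/4}.\label{eq:s4}
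\end{gather}
\end{lem}

\begin{proof}
\emph{The adaptive score.} Integration by parts gives $\beta=\E r(N_1)\rho_*(N_1)$. Therefore $c$ minimizes $\E(c^\top r-\rho_*)^2(N_1)+|c|^2/k$. Finite sine sums are dense among the odd functions in $L^2(\nu)$: if an odd function is orthogonal to all sines, then its product with $\nu$ has zero Fourier transform. Any fixed sine sum is approximated in $L^2(\nu)$, with the same coefficients, by rounding its frequencies to the grid $\{\omega_i\}$. The minimum thus tends to zero, so $\rho\to\rho_*$ in $L^2(\nu)$.

Consequently $\iota=\E\rho\rho_*\to\mathcal I$, $\tau^2\to\mathcal I$, and $A^\top A=\iota^2R/\tau^2\to\mathcal IR$. Moreover $\tilde\theta_n-\theta^*=(n\iota R)^{-1}\sum_j\varphi_j(\theta^*)\rho(N_j)$. Orthogonality of martingale differences now gives \eqref{eq:eff}. In both settings, $A$, $\Sigma_n$ and their inverses are bounded.

\emph{Martingale sums.} Suppose that $\zeta_j(\theta)$ are martingale differences and that each moment of $\|\zeta_j\|_{C^3}$ is at most $n^{o(1)}$, uniformly in $j$. Then, for intervals $J\subset[1,n]$,
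\begin{equation}\label{eq:mart}
\Big\|\sum_{j\in J}\zeta_j\Big\|\prec|J|^{1/2}.
\end{equation}
Indeed, apply the Burkholder and Markov inequalities to the derivatives of order at most two on a $1/n$-net of $\Theta$, take a union bound, and interpolate using the third derivatives.

\emph{Least squares estimates.} Let $l\in\{n_0,n\}$, $M_l=\sum_{j\le l}\varphi_j\varphi_j^\top$ and $z_l=\sum_{j\le l}\varphi_jN_j$. The cost on $l$ samples, minus its value at $\theta^*$, equals $h^\top M_lh-2h^\top z_l$. By Assumption~\ref{as:reg}b) and \eqref{eq:mart}, $\|M_l-lG\|+\|z_l\|\prec l^{1/2}$. By \eqref{eq:H}, $h^\top Gh\ge c_0|h|^2$. Hence every minimizer has $h\prec l^{-1/2}$, and in particular $\bar\theta-\theta^*\prec n^{-1/4}$.

For $l=n$ the minimizer is interior with overwhelming probability. Setting the gradient to zero gives $nR(\hat\theta_n-\theta^*)=z_n(\theta^*)+O_\prec(1)$, which is the claim on $\hat\theta_n$.

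\emph{Removing the pilot.} By Assumption~\ref{as:reg}a), $|N_j|+\|f_j\|_{C^4}\prec1$. So with overwhelming probability the saturation is inactive on all of $\Theta$ when $y=Y_j$. Also $\|\varphi_j(\cdot,\bar\theta)-\varphi_j\|\prec n^{-1/4}$, and hence $\|\bar G-G\|+\|\bar H-H\|\prec n^{-1/4}$. Next,
\begin{equation}\label{eq:var}
\sum_{j\in J}\big(\varphi_j\varphi_j^\top(\theta^*)\chi(N_j,0)^2-\Sigma_n\big)\prec|J|^{1/2}.
\end{equation}
For least squares this is assumed. For the adaptive score, split the summand into $\varphi_j\varphi_j^\top(\rho(N_j)^2-\tau^2)$ and $\tau^2(\varphi_j\varphi_j^\top-R)$, and use \eqref{eq:mart} and Assumption~\ref{as:reg}b).

In \eqref{eq:score}, the dimension, the frequencies and the norm of the inverse matrix are bounded by powers of $k=n^{o(1)}$. Hoeffding's inequality and the bound on $\bar\theta$ therefore give $|\bar\beta-\beta|+|\bar c-c|\prec n^{-1/4}$. With \eqref{eq:var} we get $\bar\Sigma-\Sigma_n\prec n^{-1/4}$. The scores and their derivatives up to order three are bounded by $n^{o(1)}(1+|x|)$. Substituting in \eqref{eq:xi}, we obtain
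\begin{equation}\label{eq:oracle}
\|\xi_j^*\|\prec1,\qquad\|\xi_t-\xi^*_{n_0+t}\|\prec n^{-1/4}.
\end{equation}
Since $|\sat|\le Cn^{1/20}$ and $\sat$ has bounded derivatives, \eqref{eq:s1} follows as well.

\emph{The sums.} By \eqref{eq:linear},
\[
\xi_j^*=-AH^{-1}\varphi_j\varphi_j^\top h+\Sigma_n^{-1/2}RH^{-1}\zeta_j,\qquad
\zeta_j=\varphi_j\big(\chi(N_j+\Delta_j,\Delta_j)-\iota\Delta_j\big),
\]
and \eqref{eq:mart} applies to $\zeta_j$. Using \eqref{eq:H} and Assumption~\ref{as:reg}b), we get $\|\sum_{j\in J}\xi_j^*+|J|Ah\|\prec|J|^{1/2}$. Together with \eqref{eq:oracle}, this gives \eqref{eq:s2}. Likewise \eqref{eq:var} and \eqref{eq:oracle} give \eqref{eq:s3}.

Given the past, $\xi_t(\theta^*)-\xi^*_{n_0+t}(\theta^*)$ is odd in $N_{n_0+t}$. It therefore remains a martingale difference if it is set to zero whenever its norm exceeds $n^{\varepsilon-1/4}$. By \eqref{eq:oracle} and Azuma's inequality, its partial sums are $O_\prec(n^{1/4})$. Since $\sum_{j\in J}\xi_j^*(\theta^*)\prec|J|^{1/2}$ and $T/n=1+O(n^{-1/2})$, we obtain \eqref{eq:s4}.
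\end{proof}

The third lemma shows that $\log p_t$ follows $L(v_t,S_t)$ together with two derivatives, on the scale at which the latter varies. Put
\[
w_t=1+\kappa_t|h|,\qquad\lambda_t=\kappa_t/w_t,\qquad\Lambda_t=\max(1,\lambda_t).
\]
For a function $\psi$ of $\theta$, define the pointwise quantity
\[
[\psi]_t=|\psi|+|\nabla\psi|/\Lambda_t+|\nabla^2\psi|/\Lambda_t^2 .
\]
It is non-increasing in $t$, at most $C\|\psi\|$, and satisfies $[\psi_1\psi_2]_t\le C[\psi_1]_t[\psi_2]_t$.

We will use
\begin{equation}\label{eq:w}
\|S_t\|\prec\kappa_t,\qquad\br{S_t}\prec w_t,\qquad w_t\prec\br{S_t}.
\end{equation}
The first two bounds follow from \eqref{eq:s1} and \eqref{eq:s4}. The third is immediate for $\kappa_t\le1$. For $\kappa_t>1$, the gradient part of \eqref{eq:s2} gives $|S_t(\theta)-S_t(\theta^*)|\ge c_0\kappa_t|h|$ with overwhelming probability, and we apply \eqref{eq:s4}.

For now, let $p_t$ and $p_t^y$ denote the recursion started from \eqref{eq:seed} \emph{with no sample skipped}. We have $b_t^y\prec n^{-9/20}$, so the logarithms below exist with overwhelming probability. Put $V=\log(p_0/(1-\alpha))$.

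\begin{lem}\label{lem:track}
The deviation $D_t^y=\log p_t^y-L(v_t,S_t)-V$ satisfies
\[
[D_t]_t\prec\min(t/n,\,n^{-1/4}),\qquad[D_t^y]_t\prec n^{1/20}\min(t/n,\,n^{-1/4}).
\]
\end{lem}

\begin{proof}
We first record a composition rule. Suppose that $|\nabla_x^jM(v,x)|\le n^{o(1)}\br x^{-l-j}$ for $j\le2$, with a fixed $l\ge0$. Let $\tilde S=S_{t-1}+\eta T^{-1/2}\xi_t$, where $\eta\in[0,1]$. Then
\begin{equation}\label{eq:comp}
[M(v,\tilde S)]_t\prec w_t^{-l}.
\end{equation}
Indeed, \eqref{eq:w} also holds with $\tilde S$ in place of $S_t$. By the chain rule, the first derivative in $\theta$ is $O_\prec(w_t^{-l}\lambda_t)$ and the second is $O_\prec(w_t^{-l}(\lambda_t^2+\lambda_t))$.

Let $B=\nabla_x^2L+\nabla_xL\nabla_xL^\top$ and $B_t=B(v_t,S_t)$. The heat equation reads $\partial_vL=\frac12\tr B$. We have $D_0=0$ and
\[
D_t-D_{t-1}=\log(1+b_t)-L\big(v_{t-1}-T^{-1},\,S_{t-1}+T^{-1/2}\xi_t\big)+L(v_{t-1},S_{t-1}).
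\]
Expand to second order with integral remainders. The terms linear in $\xi_t$ of order $T^{-1/2}$ cancel by \eqref{eq:update}, leaving
\begin{equation}\label{eq:taylor}
D_t-D_{t-1}=-\frac1{2T}\tr\big(B_{t-1}(\xi_t\xi_t^\top-I)\big)+\epsilon_t,\qquad[\epsilon_t]_t\prec n^{-3/2}.
\end{equation}
To justify the bound on $\epsilon_t$, note that the remainder of the logarithm is $b_t^3$ times a smooth function of $b_t$, and $[b_t]_t\prec n^{-1/2}$. Every other term is, up to integration over $\eta$, a product of a factor $O(T^{-3/2})$, at most three components of $\xi_t$, and a derivative of $L$ of order two or three at an intermediate point. Lemma~\ref{lem:profile}, \eqref{eq:s1} and \eqref{eq:comp} bound these products.

By \eqref{eq:comp}, $[B_{i-1}]_t\le[B_{i-1}]_i\prec w_i^{-2}$ for $i\le t$. Summing \eqref{eq:taylor} thus gives $[D_t]_t\prec t/n$.

For the bound $n^{-1/4}$, write
\[
\xi_i\xi_i^\top-I=\big(\xi_i\xi_i^\top-\xi_i\xi_i^\top(\theta^*)\big)+Q_i,\qquad Q_i=\xi_i\xi_i^\top(\theta^*)-I .
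\]
The first part has $[\,\cdot\,]_t\prec|h|+1/\Lambda_t\le C/\Lambda_t$, because $|h|\lambda_t\le1$ and $h$ is bounded. Also
\[
\sum_{i\le t}w_i^{-2}\le\sum_{i\le t}\frac1{w_{i-1}w_i}=\frac t{w_t}=\sqrt T\lambda_t .
\]
The first part therefore contributes $O_\prec(n^{-1/2})$ to $[D_t]_t$.

The matrices $Q_i$ do not depend on $\theta$. Divide $\{1,\dots,t\}$ into at most $n_0$ intervals of length at most $n_0$. Within each, the partial sums of $Q_i$ are $O_\prec(n^{1/4})$ by \eqref{eq:s3}. Writing $B_i-B_{i-1}$ as an integral along the step and using \eqref{eq:comp} gives $[B_i-B_{i-1}]_t\prec n^{-1/2}$. Summation by parts then yields, on each interval,
\[
\Big[\sum_i\tr(B_{i-1}Q_i)\Big]_t\prec n^{1/4}(1+n_0n^{-1/2})\le Cn^{1/4}.
\]
Adding the intervals and dividing by $T$ gives $O_\prec(n^{-1/4})$. This proves the first claim.

Finally, $D_t^y-D_t=\log(1+b_t^y)-\log(1+b_t)$. We have $[\nabla_xL(v_{t-1},S_{t-1})]_t\prec\min(1,\kappa_t)$. For $\kappa_t>1$ this follows from \eqref{eq:comp}. For $\kappa_t\le1$ it follows from $\nabla_xL(v,0)=0$ and $\|S_{t-1}\|\prec\kappa_t$. By \eqref{eq:s1}, $[b_t^y]_t\prec n^{1/20}\min(n^{-1/2},t/n)$, which proves the second claim.
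\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pem} and~\ref{thm:cr}]
\emph{Step 1: the guard never acts.} Let $\psi=\log p_t^y$, and let primes denote derivatives in $\theta$ along an arbitrary unit vector $e$. We show that with overwhelming probability, for all $t$, $y$, $\theta$ and $e$,
\begin{equation}\label{eq:margin}
1+b_t^y\ge\tfrac12,\qquad\psi\le-1/n,\qquad\psi''-n(\psi')^2\le-1/n .
\end{equation}
Since $(e^{-n\psi})''=ne^{-n\psi}(n(\psi')^2-\psi'')$, all candidates are then admissible. By induction, the guarded and unguarded recursions coincide.

The first inequality is already known. With $q=|S_t|^2$,
\[
\psi=\ell(v_t,q)+V+D_t^y .
\]
By Lemmas~\ref{lem:profile} and~\ref{lem:track}, $\psi\le-1/K+O_\prec(n^{-1/5})$, which gives the second inequality.

For the third, differentiating \eqref{eq:seed} gives
\begin{equation}\label{eq:V}
V'=n^{-1/2}u^\top e+O(n^{-3/4}),\qquad V''=2n^{-3/4}\big((u^\top e)^2-1/d\big)+O(n^{-1}).
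\end{equation}
By \eqref{eq:w}, $\|q\|\prec\kappa_t^2$. Also $q''=2|S_t'|^2+2S_t^\top S_t''$, so \eqref{eq:s2} shows that with overwhelming probability
\begin{equation}\label{eq:q}
q''\ge c_0\kappa_t^2\qquad\text{for }t\ge n^{1/10}.
\end{equation}

\emph{Early steps, $t\le n^{1/6}$.} Here $\Lambda_t=1$ and $\kappa_t^2\le Cn^{-2/3}$. Lemma~\ref{lem:track} gives $\|D_t^y\|\prec n^{-47/60}$. Furthermore $\ell_qq'\prec n^{-2/3}$ and $\ell_{qq}(q')^2\prec n^{-4/3}$. The term $\ell_qq''$ is $O_\prec(n^{-4/5})$ if $t<n^{1/10}$, and is negative otherwise by \eqref{eq:q}. Thus, uniformly,
\[
\psi'=n^{-1/2}\big(u^\top e+o(1)\big),\qquad\psi''\le n^{-3/4}\big(2(u^\top e)^2-2/d+o(1)\big).
\]
If $(u^\top e)^2\le1/(2d)$, then $\psi''\le-n^{-3/4}/(2d)$. Otherwise $n(\psi')^2\ge1/(4d)$, while $\psi''\le o(1)$. In both cases \eqref{eq:margin} holds. The same calculation with $V$ alone is deterministic, and shows that \eqref{eq:seed} is admissible for all $u$ and all large $n$.

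\emph{Later steps, $t>n^{1/6}$.} Here $\lambda_t\ge c_0\min(1,\kappa_t)\ge c_0n^{-1/3}$. Put $M=V+D_t^y$. We claim that
\begin{equation}\label{eq:M}
M'\prec n^{-1/12}\lambda_t,\qquad M''\prec n^{-1/12}\lambda_t^2 .
\end{equation}
For $V$ this follows from \eqref{eq:V}. If $\kappa_t\le1$, both derivatives of $D_t^y$ are $O_\prec(n^{1/20}t/n)$, and $n^{1/20}t/n\le n^{-7/60}\kappa_t^2$. If $\kappa_t>1$, then $\Lambda_t\le C\lambda_t$ and $[D_t^y]_t\prec n^{-1/5}$. This proves \eqref{eq:M}.

Now $\ell_qq'=\psi'-M'$ and $|\ell_{qq}|\le K^3\ell_q^2$. Using \eqref{eq:q},
\[
\psi''=\ell_{qq}(q')^2+\ell_qq''+M''
\le2K^3(\psi')^2+2K^3(M')^2+|M''|-\frac{c_0\kappa_t^2}{K\br{S_t}^2}.
\]
By \eqref{eq:w}, the last fraction exceeds $2n^{-1/24}\lambda_t^2$ with overwhelming probability. Since $2K^3\le n$, \eqref{eq:M} gives
\[
\psi''-n(\psi')^2\le-n^{-1/24}\lambda_t^2\le-1/n .
\]

\emph{Step 2: the terminal function.} By Step 1 and Lemma~\ref{lem:track},
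\[
\log p_T=\log g(|S_T|^2)+O_\prec(n^{-1/4}).
\]
Put $x=\sqrt nA(\tilde\theta_n-\theta)$. From \eqref{eq:s4} and the gradient part of \eqref{eq:s2},
\[
S_T-x\prec n^{-1/4}(1+\sqrt n|h|)\prec n^{-1/4}\br x .
\]
For least squares, Lemma~\ref{lem:sums} allows us to replace $\tilde\theta_n$ by $\hat\theta_n$ in $x$. For the adaptive score, put $P_n=(A^\top A)^{-1}$. In both cases $|x|^2=W_n(\theta)$. The function $\log g(q)$ is $k$-Lipschitz in $\log(1+q)$. Hence $\log p_T-\log g(W_n)\prec n^{-1/4}$, which proves a).

\emph{Step 3: shape and volume.} By the Borel--Cantelli lemma, almost surely the bound in a) holds for all large $n$, and the ellipsoids in b) eventually lie in $\Theta$. The function $g$ is decreasing, $g(\mu-\varepsilon)\to1$ and $g(\mu+\varepsilon)\to0$. Since $0<U<1$, b) follows.

Finally, $\E\vol(\mathcal C_n)=\E\int_\Theta p_T\,d\theta$. Complements of overwhelming events contribute $O(n^{-m})$ for every $m$. On the remaining event, use a) and change the variable to $x$. The domain of integration then contains a ball of radius $c_0\sqrt n$ about the origin. The integrand $g(|x|^2)$ tends almost everywhere to the indicator of $\{|x|^2\le\mu\}$, and is at most $C\br x^{-2d}$ once $k\ge d$. Dominated convergence gives c).
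\end{proof}

\section{Linear Dynamical Systems}\label{sec:lin}

Let $X_j$ be the input and $z_j=(X_j,Y_{j-1})^\top$. Consider an output error, ARMAX or Box--Jenkins model whose predictor filters are stable for every $\theta\in\Theta$. By compactness and Cauchy's estimates, its predictor has the form
\begin{equation}\label{eq:pred}
f_j(\theta)=\sum_{i=0}^{j-1}\gamma_i(\theta)^\top z_{j-i},\qquad\|\gamma_i\|_{C^4(\Theta)}\le C\varrho^i,\quad\varrho<1 .
\end{equation}
Theorem~\ref{thm:exact} applies whatever generates the input. The next statement supplies the hypotheses of Theorems~\ref{thm:pem} and~\ref{thm:cr}. The controller in it need not be known.

\begin{prop}
Let \eqref{eq:pred} hold. Suppose that $z_j$ is the output of a stable finite-dimensional linear time-invariant system, in open or closed loop, with a deterministic initial state. Let this system be driven by a periodic reference and by independent, identically distributed, centred vectors $e_j$ with all moments finite. Suppose that $N_j$ is a component of $e_j$, has variance $\sigma^2$, and is independent of $\mathcal F_{j-1}$. Then parts a) and b) of Assumption~\ref{as:reg} hold with $\Sigma=\sigma^2R$.
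\end{prop}

\begin{proof}
Part a) follows from stability and Minkowski's inequality. Extend $e_j$ to negative times. Up to a transient whose $C^2$ norm has geometrically decaying moments,
\[
\varphi_j(\theta)=\pi_j(\theta)+\sum_{i\ge0}M_i(\theta)e_{j-i},
\]
where $\pi_j$ is periodic in $j$ and $\|M_i\|$ decays geometrically. Let $G$ be the second moment matrix of this expression, averaged over a period.

Apart from transients, $\varphi_j\varphi_j^\top-G$ consists of a periodic sequence of mean zero and a geometrically weighted series in the entries of $e_{j-i}$ and of $e_{j-i}e_{j-l}^\top-\E e_{j-i}e_{j-l}^\top$. The transient and periodic terms have partial sums with bounded moments. For fixed $i$ and $l$, the entries just listed are martingale differences in $j$, and their weights are constant on each residue class modulo the period. The Burkholder and Minkowski inequalities give the first bound in b).

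For the second bound, write the summand as $\varphi_j\varphi_j^\top(\theta^*)(N_j^2-\sigma^2)+\sigma^2(\varphi_j\varphi_j^\top(\theta^*)-R)$, and apply Burkholder's inequality to the first term.
\end{proof}

The model in \cite{KVS} has transfer function $\theta_1/(z+\theta_2)$. If $\theta_1^*\ne0$, its value at one non-real point of the unit circle determines $\theta^*$, with a non-singular derivative. So part c) of Assumption~\ref{as:reg} holds for $\sigma>0$ and any periodic input containing a frequency in $(0,\pi)$. For the step input used in \cite{KVS}, part c) fails, and only Theorem~\ref{thm:exact} applies.

We finish by explaining why we left the perturbed datasets family. The structural theorem of \cite{KVS} for linear regression rests on the convexity of the sets of level $1/2$. Such a set compares a performance measure on the observed dataset with its value on one perturbed dataset, and resolves ties by a random order drawn in advance. In the step response example, no tie-free performance measure recovers this property.

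\begin{prop}
Let $f_j(\theta)=\theta_1\sum_{i=0}^{j-1}(-\theta_2)^i$, $\theta^*=(0.9,-0.1)$, $n\ge3$ and $\Theta\supset[0,2]\times[-\frac12,\frac12]$. Let the noise have an everywhere positive joint density. Take any performance measure for which, at $\theta^*$, changing only the sign of the third residual produces a tie with probability zero. Then the sign-perturbation confidence set of level $1/2$ is non-convex with positive probability.
\end{prop}

\begin{proof}
With positive probability, the setup changes only the third sign and resolves ties in favour of acceptance. Fix this setup. Whenever $f_3(\theta)=Y_3$, the two datasets coincide and $\theta$ is accepted. In particular, the three points
\[
\Big(\frac{Y_3}{1-z+z^2},\ z\Big),\qquad z\in\{-0.2,\ 0,\ 0.5\},
\]
are accepted when they lie in $\Theta$.

For $N_3=0$ we have $Y_3=0.999$. The section of the triangle spanned by these points at $\theta_2=-0.1$ then contains $[0.881,0.902]$, so $\theta^*$ is interior to the triangle. Hence there is $\eta>0$ such that, for $|N_3|\le\eta$, the triangle lies in $\Theta$ and contains $\theta^*$.

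Unless there is a tie, $\theta^*$ is rejected for exactly one of two noise vectors that differ only in the sign of $N_3$. It is therefore rejected on a subset of $\{|N_3|\le\eta\}$ of positive Lebesgue measure. On that subset the confidence set is not convex.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Disconnected confidence sets are not a necessary price of exact distribution-free inference for dynamical systems. A single method can be exact at every sample count, convex for every dataset, and asymptotically as small as the ellipsoid of maximum likelihood with known noise density.

The finite sample guarantees concern level and shape, while the guarantee on size is asymptotic. On a short or uninformative record, the guard may skip most samples, and the set is then typically all of $\Theta$ or empty. The tuning sequences were chosen to keep the proof short, and the convergence they give is slow. We make no claim that the method is competitive with SPS on short records. In addition, the pilot estimate and the guard require global computations over $\Theta$, although these are done only once per dataset.

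Theorem~\ref{thm:exact} leaves the updates largely free. They can therefore be tuned for short records, or for a cheaper guard in a particular model class, without affecting exactness or convexity.

\end{document}
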